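# A Tight Storage–Access Trade-off for Stable Edge-Aligned Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks built on the eSCN convolution rotate an embedding of degree $L$ into the frame of each edge and keep only the orders $|m|\le M$. The result has $\Theta((M+1)L)$ entries per channel, yet the edge reads all $(L+1)^2$ coefficients to form it. We determine how far this can be reduced when each node stores $S$ numbers per channel, computed without knowledge of the edge directions, and each edge reads $T$ of them. For fixed relative error, bounded noise amplification and $S$ at least a constant times $L^2$, the optimum is
$$T=\Theta\big((M+1)L+L^{5/2}/\sqrt S\big).$$
The lower bound allows non-linear Lipschitz encodings. It applies to the alignment itself and to convolutions with balanced weights, such as orthogonal or Gaussian ones. The matching construction is linear, and its cost depends polylogarithmically on the accuracy. For fixed $M$, given precomputed tables, it approximately aligns a node with $k$ edges in $\tilde O(L^2+k^{2/3}L^{5/3}+kL)$ operations, compared with $O(kL^2)$ for eSCN.

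## 1. Introduction

Equivariant networks describe the surroundings of an atom by spherical harmonic coefficients, and the maximum degree $L$ sets their angular resolution. Since a graph has many more edges than nodes, the affordable degree depends mainly on the work done per edge.

Passaro & Zitnick (2023) lowered this work in two steps. They first aligned the embedding with the edge, which turns an $O(L^6)$ tensor product into $SO(2)$ convolutions costing $O(L^3)$. They then discarded all orders above a cutoff $M$, and found $M=2$ sufficient in their experiments. For fixed $M$ the message has only $O(L)$ entries per channel, and with their fixed hidden width the $SO(2)$ block also costs $O(L)$. However, the retained coefficients depend on the edge direction, so every edge still fetches and rotates the whole embedding.

In this paper, we ask whether the node can store its embedding in a form that lets each edge fetch only a small part. The node may keep $S$ numbers of its choice, and an edge reads $T$ of them. The node's computation may not depend on the edge directions, so it is shared by all edges.

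Our main result is that every stable scheme of this kind satisfies $ST^2=\Omega(L^5)$, even when the relative error may be as large as $1/2$. Here stable means that errors in the stored numbers are amplified by at most a constant factor. The reason is that no vector can lie mostly in the low orders of many different edge frames. We quantify this with a Stein–Tomas inequality for Wigner matrices.

We also give a construction that attains the bound, up to a constant, from storage of order $L^2$ until $T$ reaches the size of the message. The node aligns its embedding with a coarse set of axes and applies short Fourier transforms along the order index. Each edge then reads the coefficients near one curve. Table 1 shows some consequences.

| Requirement | Storage $S$ | Optimal reads $T$ |
|---|---|---|
| Exact | any finite | $(L+1)^2$, as in eSCN |
| Stable, fixed error | a large constant times $L^2$ | $\Theta(L^{3/2})$ |
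| Stable, fixed error | $\Theta(L^{5/2})$ | $\Theta(L^{5/4})$ |
| Stable, fixed error | $\Omega(L^3)$ | $\Theta(L)$ |

*Table 1. Aligning one channel, for fixed $M$. The models are those of Proposition 3.4(a) and Definition 3.1.*

## 2. Related work

An embedding $\mathbf x$ has $C$ channels, each containing one real irrep of every degree $0\le l\le L$. We write $V$ for the space of embeddings and $N=C(L+1)^2$ for its dimension. Throughout, $L\ge1$ and $0\le M\le L$.

A rotation $R$ acts on $V$ by the orthogonal Wigner matrix $\mathbf D(R)$. An edge with direction $\hat{\mathbf r}$ uses a rotation that takes $\hat{\mathbf r}$ to the $y$-axis. If $\Pi$ selects the orders $|m|\le M$, the aligned coefficients are
$$\mathbf P_R\mathbf x=\Pi\,\mathbf D(R)\,\mathbf x\in\mathbb R^d,\qquad C(M+1)(L+1)\le d\le C(2M+1)(L+1).$$
The convolution computes $\mathbf H\mathbf P_R\mathbf x$ for a weight matrix $\mathbf H$ and rotates the result back. We omit this last step, which is an isometry and needs no further access to $\mathbf x$. The choice $\mathbf H=\mathbf I$ is the alignment itself.

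Integrals over $R$ use the Haar probability measure $\mu$. By Schur orthogonality,
$$\int\|\mathbf P_R\mathbf x\|^2\,dR=\sum_{l}\frac{2\min(l,M)+1}{2l+1}\,\|\mathbf x^{(l)}\|^2. \tag{1}$$
Matrix norms are operator norms unless marked $F$ for Frobenius. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.1 Efficient equivariant operations

Keeping low orders in the edge frame goes back to SCN (Zitnick et al., 2022). The equivariant version of Passaro & Zitnick (2023) is used in later models such as EquiformerV2 (Liao et al., 2024).

Other work accelerates tensor products through integrals on the sphere (Luo et al., 2024; Heyraud et al., 2026; Bochkarev et al., 2026). Xie et al. (2026) compute the full Clebsch–Gordan product in $O(L^4\log^2L)$ operations, close to its output size. E2Former (Li et al., 2025) is nearest to our aim, as it moves tensor products from edges to nodes. To our knowledge, none of these methods makes the number of coefficients read per edge subquadratic in $L$, and no lower bound on that number beyond the message size has been published.

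At the other extreme, for $M=0$ one can tabulate each degree on a fine spherical grid and interpolate, as in non-equispaced Fourier transforms (Kunis & Potts, 2003). This uses $O(L^3)$ storage and about $L$ reads.

### 2.2 Harmonic analysis and range searching

For $M=0$, Proposition 3.2 below follows from the $L^6$ bound for spherical harmonics of Sogge (1986). We need a bound that is uniform in $M$. We prove it by the kernel splitting of Tomas (1975), in the weak-type form due to Bourgain (see Bak & Seeger, 2011). Our construction is a wave packet decomposition in the spirit of Córdoba & Fefferman (1978).

The trade-off has the same shape as the bound $T\approx n/\sqrt S$ for planar simplex range searching (Chazelle, 1989; Matoušek, 1993). Chazelle's lower bound forbids subtraction. We allow subtraction and require stability instead. Related stability conditions appear in non-linear approximation (Cohen et al., 2022) and in bilinear algorithms (Dai & Lim, 2022).

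## 3. Limits of edge-aligned convolution

We first specify the implementations covered by the lower bound.

**Definition 3.1.** A *scheme* for a non-zero matrix $\mathbf H$, with storage $S$, access $T$, amplification $\kappa$ and error $\varepsilon$, consists of:

1. $C^1$ functions $\mathbf e=(e_1,\dots,e_S):V\to\mathbb R^S$ with $\|\nabla e_j\|\le1$ everywhere;
2. for each rotation $R$, a $C^1$ decoder $\Phi_R$ on $\mathbb R^S$, measurable in $R$, whose Jacobian at every point has at most $T$ non-zero columns and Frobenius norm at most $\kappa\|\mathbf H\|_F$.

For standard Gaussian $\mathbf x$ and independent uniform $R$, we require
$$\mathbb E\,\|\Phi_R(\mathbf e(\mathbf x))-\mathbf H\mathbf P_R\mathbf x\|^2\le\varepsilon^2\|\mathbf H\|_F^2. \tag{2}$$

The basic example is a decoder that looks up $T$ stored numbers chosen according to $R$. Neither map has to be linear or equivariant, and both may depend on $\mathbf H$.

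The exact message has root mean square norm $\|\mathbf H\|_F$, so $\varepsilon$ is a relative error. Independent errors of size $u$ in the stored numbers cause, to first order, a relative error of at most $\kappa u$. The eSCN convolution has $S=T=N$, $\kappa=1$ and $\varepsilon=0$.

Some condition on the weights is needed, since a matrix that uses only the scalar coefficients is cheap to apply. Let $\mathbf H_+$ be $\mathbf H$ with the columns of degree $l<L/2$ set to zero. We call $\mathbf H$ *balanced* if
$$\|\mathbf H_+\|_F^2\ge\tfrac13\|\mathbf H\|_F^2,\qquad \|\mathbf H\|^2\le\tfrac{100}{d}\|\mathbf H\|_F^2. \tag{3}$$
Every orthogonal matrix is balanced, including $\mathbf I$. By standard norm estimates for Gaussian matrices, an $SO(2)$ convolution with independent standard Gaussian weights is balanced with probability tending to one as $L\to\infty$.

The key fact is that the low-order energy of any vector is spread over many frames; see Appendix A.1 for the proof.

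**Proposition 3.2.** *For every $\mathbf a\in V$ and every measurable $E\subset SO(3)$,*
$$\int_E\|\mathbf P_R\mathbf a\|^2\,dR\;\lesssim\;L^{1/3}\mu(E)^{2/3}\int\|\mathbf P_R\mathbf a\|^2\,dR.$$

We apply this with $\mathbf a$ the gradient of a stored number and $E$ the set of frames that read it. It limits how much that number can contribute to the messages. Adding the contributions gives the main lower bound, proved in Appendix A.2.

**Theorem 3.3.** *Every scheme for a balanced $\mathbf H$ with error $\varepsilon\le1/2$ satisfies*
$$S\,T^2\gtrsim\frac{C^3L^5}{\kappa^6},\qquad T\gtrsim\frac{C(M+1)L}{\kappa^2},\qquad S\gtrsim\frac{CL^2}{\kappa^2}.$$

The first inequality does not weaken as $M$ decreases. It also allows the stored numbers to mix degrees and channels.

In two cases we can dispense with stability; see Appendix A.3.

**Proposition 3.4.**

*(a) Let $e_1,\dots,e_S$ be continuous. Suppose each $R$ has a set $J(R)$ of at most $T$ indices such that $(e_j(\mathbf x))_{j\in J(R)}$ determines $\mathbf P_R\mathbf x$ exactly, for all $\mathbf x$. Then $T\ge N$.*

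*(b) Let $\mathbf e:V\to\mathbb R^N$ be any invertible linear map. Let $\Phi_R$ be a measurable family of linear decoders with at most $T$ non-zero columns. Suppose that, for every $\mathbf x$,*
$$\int\|\Phi_R\mathbf e(\mathbf x)-\mathbf P_R\mathbf x\|^2dR\le\tfrac14\int\|\mathbf P_R\mathbf x\|^2dR.$$
*Then $T\gtrsim CL^{3/2}$.*

By part (a), eSCN reads the fewest numbers possible for exact alignment in this model. We next show that a very small error changes the answer by a power of $L$.

## 4. Windowed SO(2) formulation

The following picture motivates the construction. An irrep of degree $l$ behaves like a sphere of angular momenta divided into $2l+1$ cells. The low orders about $\hat{\mathbf r}$ occupy a thin band around the great circle perpendicular to $\hat{\mathbf r}$, which crosses about $\sqrt l$ round cells. If $\hat{\mathbf r}$ is known roughly in advance, the cells can be stretched along the band, and fewer of them are crossed.

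We treat each channel and degree separately and use complex spherical harmonics. An irrep is then a sequence $v(j)$ indexed by the orders $|j|\le l$. Fix an angle $\theta_0\le1/320$ and an integer $p\ge1$, and set
$$n=\lceil8l\theta_0\rceil+M+p^2,\qquad w=\lceil p\sqrt n\,\rceil. \tag{4}$$
Note that $p\le w\le n$. If $l<20n$, then $l<40(1+M+p^2)$, and we store and read this irrep in full. Otherwise we proceed as follows.

**Coarse alignment.** Choose $O(\theta_0^{-2})$ fixed frames such that every direction is within $\theta_0$ of one of their axes. The node rotates its irrep into each frame.

**Short Fourier transforms.** For each integer $b$ with $|bw|\le n+w$, let $I_b=\{j:|j-bw|\le3w\}$. In each frame, the node stores the unitary discrete Fourier transform of its coefficients on $I_b$. The stored values are indexed by $b$ and by one of $6w+1$ equally spaced frequencies $\psi$.

**Edge access.** The edge selects a frame in which its direction has colatitude $\theta\le\theta_0$. Let $\phi$ be its longitude there, and put $c(z)=\sqrt{(l+1/2)^2-z^2}$. The edge reads the pairs $(b,\psi)$ for which
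$$\sigma(b,\psi):=bw\cos\theta+c(bw)\sin\theta\cos(\psi+\phi)\quad\text{satisfies}\quad|\sigma(b,\psi)|\le M+60w. \tag{5}$$

Appendix A.4 gives the decoder and shows that these $O(w+M)$ values determine the aligned coefficients up to error $O(e^{-p})$. Choosing $\theta_0$ to fit the storage gives the following result.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $C=1$, $S\ge c_0L^2$, $0<\varepsilon\le1/2$ and $p=\lceil\ln(53/\varepsilon)\rceil$. There is a linear map $\mathbf e:V\to\mathbb R^S$ with rows of norm at most $1$, and for every $R$ a matrix $\mathbf B_R$, such that*
$$\|\mathbf B_R\|\le1,\qquad\|\mathbf B_R\mathbf e-\mathbf P_R\|\le\varepsilon,$$
*and the number of non-zero columns of $\mathbf B_R$ is*
$$T\lesssim p\,L^{5/2}/\sqrt S+(M+p^2)L.$$

This guarantee holds for every input and every direction. Applying it to each channel and setting $\Phi_R=\mathbf H\mathbf B_R$ gives a scheme with $\kappa=1$ for any weights. Combined with Theorem 3.3, this determines the optimal access.

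**Corollary 4.2.** *Fix $0<\varepsilon\le1/2$ and $\kappa\ge1$. For balanced $\mathbf H$ and $S\ge c_0CL^2$, the least access of a scheme is*
$$T=\Theta\big(C(M+1)L+C^{3/2}L^{5/2}/\sqrt S\big),$$
*with constants depending only on $\varepsilon$ and $\kappa$.*

When storage is a large constant multiple of the embedding size, lowering $M$ below $\sqrt L$ therefore saves at most a constant factor in reads. Reading only as many numbers as the message contains, up to a constant, requires $S=\Omega(CL^3/(M+1)^2)$.

## 5. Message passing cost

The construction also saves arithmetic. We count exact real operations, with elementary functions and table look-ups at unit cost. The notation $\tilde O$ hides powers of $\log(L/\varepsilon)$. The proof is in Appendix B.

**Proposition 5.1.** *Fix $M$ and let $C=1$. There are tables of size polynomial in $L$ and $\log(1/\varepsilon)$, depending only on $L,M,k,\varepsilon$, with which any $k$ alignments $\mathbf P_{R_1}\mathbf x,\dots,\mathbf P_{R_k}\mathbf x$ can each be computed to within $\varepsilon\|\mathbf x\|$ in a total of*
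$$\tilde O\big(L^2+k^{2/3}L^{5/3}+kL\big)$$
*operations. Conversely, every scheme for $\mathbf H=\mathbf I$ with $\kappa=O(1)$ and $\varepsilon\le1/2$ has $S+kT=\Omega(L^2+k^{2/3}L^{5/3}+kL)$.*

Direct rotation costs $O(kL^2)$, and full tabulation costs $\tilde O(L^3+kL)$. At $k=L$ both are cubic, whereas Proposition 5.1 gives $\tilde O(L^{7/3})$. Rotating $k$ messages back and summing them at their target is the transposed linear map, so it has the same cost.

## 6. Discussion

Our lower bounds concern nodes that prepare their data without seeing the edge directions, and edges that are decoded separately. A node that knows its neighbors could store the finished messages, and we give no lower bound on the work needed to produce them. The lower bounds address the alignment and the linear convolution. The construction can be followed by any edge non-linearity.

Theorem 3.3 weakens polynomially with $\kappa$, and we do not know whether unstable schemes with redundant storage can do better. This may be hard to settle, since strong lower bounds for unrestricted linear data structures imply new rigid matrices (Dvir et al., 2019).

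The results are asymptotic. The construction has large constants, and we claim no speed-up at $L=6$ with 20 neighbors, the setting of the eSCN experiments. Within the model, the results settle how much order truncation can save in reads as the degree grows, and how much storage each saving requires.

## Appendix: Table of contents

- A. Proofs
- B. Operation count

## A. Proofs

We use the following standard facts (Varshalovich et al., 1988). Suppose $R$ tilts the primary axis by $\theta$. In the complex basis, $\mathbf D^{(l)}(R)$ equals $\exp(-i\theta\mathbf J)$ multiplied on each side by a diagonal matrix of phases $e^{-im\alpha}$, where $\alpha$ is the corresponding outer Euler angle. The matrix $\mathbf J$ is Hermitian and tridiagonal, with non-zero off-diagonal entries and $\|\mathbf J\|=l$.

For fixed $m$, let $d_l(\theta)$ be the $(m,m)$ entry of $\exp(-i\theta\mathbf J)$. It is real, satisfies $|d_l|\le1$ and $|d_l'|\le l$, and solves
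$$(\sin\theta\,d_l')'+\Big(l(l+1)-\frac{m^2}{\cos^2(\theta/2)}\Big)\sin\theta\,d_l=0. \tag{6}$$

### A.1 Proof of Proposition 3.2

**Decay of the kernel.** We first show that
$$|d_l(\theta)|\lesssim(l\theta)^{-1/2}\qquad\text{for } l\ge1,\ |m|\le l/2,\ 0<\theta\le\pi/2. \tag{7}$$
This is immediate for $\theta\le1/l$. By (6), the function $u=\sqrt{\sin\theta}\,d_l$ solves $u''+qu=0$, where
$$q=(l+\tfrac12)^2+\frac1{4\sin^2\theta}-\frac{m^2}{\cos^2(\theta/2)}.$$
On $[1/l,\pi/2]$ we have $l^2/2\le q\lesssim l^2$, and the total variation of $q$ is $O(l^2)$. The energy $\mathcal E=u'^2+qu^2$ satisfies $|\mathcal E'|=|q'|u^2\le2|q'|\mathcal E/l^2$. Grönwall's inequality gives $\mathcal E\lesssim\mathcal E(1/l)$ on this interval. The bounds $|d_l|\le1$ and $|d_l'|\le l$ give $\mathcal E(1/l)\lesssim l$. Hence $u^2\lesssim1/l$, which proves (7).

**One order.** Let $l\ge1$ and $|m|\le l/4$, and let $\mathbf a$ be a unit complex irrep of degree $l$. Writing $\mu=\mu(E)$, we claim that
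$$\int_E|(\mathbf D^{(l)}(R)\mathbf a)_m|^2\,dR\lesssim(\mu/l)^{2/3}. \tag{8}$$
If $\mu^2l\ge1$, this holds because the integral over all of $SO(3)$ is $1/(2l+1)$. Assume therefore that $0<\mu^2l<1$. By splitting $E$ according to the octant of the edge direction $R^{-1}(0,1,0)$, we may assume that any two directions in $E$ make an angle of at most $\pi/2$.

Let $\mathcal F$ map $\mathbf a$ to the function $R\mapsto(\mathbf D^{(l)}(R)\mathbf a)_m$ in $L^2(E)$. The left side of (8) is at most $\|\mathcal F\mathcal F^*\|$. This operator has kernel $\mathbf D^{(l)}_{mm}(RR'^{-1})$, and the tilt $\theta$ of $RR'^{-1}$ is the angle between the two edge directions. For $0<\delta\le1$, split the kernel into the parts with $\theta>\delta$ and $\theta\le\delta$.

By (7), the first part is bounded by $O((l\delta)^{-1/2})$. Its norm on $L^2(E)$ is thus $O(\mu(l\delta)^{-1/2})$.

The second part is the compression to $E$ of a convolution on $SO(3)$. Integrating over the outer Euler angles shows that its Fourier transform vanishes in degrees $l'<|m|$. In each degree $l'\ge|m|$ it has at most one non-zero entry, namely
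$$\lambda_{l'}=\tfrac12\int_0^\delta d_l\,d_{l'}\sin\theta\,d\theta.$$
Its norm is therefore at most $\sup_{l'}|\lambda_{l'}|$. If $l'\ge l/2$, then (7) applies to both factors and gives $|\lambda_{l'}|\lesssim\delta/l$. If $l'<l/2$, then (6) gives
$$2(l-l')(l+l'+1)\,|\lambda_{l'}|=\sin\delta\,\big|d_l\,d_{l'}'-d_{l'}\,d_l'\big|(\delta)\le\delta\,(l+l'),$$
so again $|\lambda_{l'}|\lesssim\delta/l$.

Altogether $\|\mathcal F\mathcal F^*\|\lesssim\delta/l+\mu(l\delta)^{-1/2}$. Taking $\delta=(\mu^2l)^{1/3}$ proves (8).

**All orders.** Both integrals in the proposition are sums over degrees and channels, so it suffices to treat one unit irrep. If $l=0$ or $M>l/4$, the full integral is at least $1/4$ by (1), while the integral over $E$ is at most $\mu\le\mu^{2/3}$. Otherwise, summing (8) over $|m|\le M$ bounds the integral over $E$ by a constant times
$$(2M+1)(\mu/l)^{2/3}\lesssim l^{1/3}\mu^{2/3}\,\frac{2M+1}{2l+1}.$$
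By (1), this is the required bound. ∎

### A.2 Proof of Theorem 3.3

Let $\mathbf K_R=\mathbf H_+\mathbf P_R$, and consider the correlation
$$\Gamma=\mathbb E\,\langle\mathbf K_R\mathbf x,\ \Phi_R(\mathbf e(\mathbf x))\rangle.$$
Since $\mathbf P_R\mathbf P_R^\top=\mathbf I$, both $\mathbb E\langle\mathbf K_R\mathbf x,\mathbf H\mathbf P_R\mathbf x\rangle$ and $\mathbb E\|\mathbf K_R\mathbf x\|^2$ equal $\|\mathbf H_+\|_F^2$. By (2), (3) and Cauchy–Schwarz,
$$\Gamma\ge\|\mathbf H_+\|_F\big(\|\mathbf H_+\|_F-\tfrac12\|\mathbf H\|_F\big)\ge\tfrac1{25}\|\mathbf H\|_F^2.$$

The map $\Phi_R\circ\mathbf e$ is $C^1$ with bounded Jacobian, so Gaussian integration by parts gives
$$\Gamma=\mathbb E\sum_j\big\langle\mathbf K_R\nabla e_j(\mathbf x),\ \partial_j\Phi_R(\mathbf e(\mathbf x))\big\rangle.$$
For fixed $\mathbf x$, let $E_j$ be the set of $R$ with $\partial_j\Phi_R(\mathbf e(\mathbf x))\ne0$. Then $\sum_j\mu(E_j)\le T$. Let $\mathbf a_j$ be the part of $\nabla e_j(\mathbf x)$ in degrees $l\ge L/2$. Then $\|\mathbf a_j\|\le1$ and $\mathbf K_R\nabla e_j=\mathbf H\mathbf P_R\mathbf a_j$. By Cauchy–Schwarz,
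$$\Gamma^2\le\kappa^2\|\mathbf H\|_F^2\,\|\mathbf H\|^2\;\mathbb E_{\mathbf x}Z,\qquad Z=\sum_j\int_{E_j}\|\mathbf P_R\mathbf a_j\|^2dR.$$
Together with (3) and the lower bound on $\Gamma$, this yields
$$\mathbb E_{\mathbf x}Z\gtrsim d/\kappa^2\ge C(M+1)L/\kappa^2. \tag{9}$$

We now bound $Z$ in three ways, for every $\mathbf x$. First, $Z\le\sum_j\mu(E_j)\le T$. Second, (1) gives $\int\|\mathbf P_R\mathbf a_j\|^2dR\le(2M+1)/L$, so $Z\le S(2M+1)/L$. Third, Proposition 3.2 and Hölder's inequality give
$$Z\lesssim(M+1)L^{-2/3}\sum_j\mu(E_j)^{2/3}\le(M+1)L^{-2/3}S^{1/3}T^{2/3}.$$
Comparing each bound with (9) proves the three inequalities. ∎

### A.3 Proof of Proposition 3.4

(a) There are finitely many index sets, so some set $J$ is used by a non-null set of rotations. Suppose $e_j(\mathbf x)=e_j(\mathbf x')$ for all $j\in J$. Then the real analytic function $R\mapsto\mathbf P_R(\mathbf x-\mathbf x')$ vanishes on a non-null set, and hence everywhere. By (1), $\mathbf x=\mathbf x'$. Thus $(e_j)_{j\in J}$ is a continuous injection of $\mathbb R^N$ into $\mathbb R^{|J|}$, and invariance of domain gives $|J|\ge N$.

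(b) Let $\mathbf x_j$ be the preimage under $\mathbf e$ of the $j$-th coordinate vector. Let $E_j$ be the set of $R$ for which column $j$ of $\Phi_R$ is non-zero. On input $\mathbf x_j$ the output vanishes outside $E_j$. Hence $E_j$ carries at least $3/4$ of $\int\|\mathbf P_R\mathbf x_j\|^2dR$, which is positive. Proposition 3.2 gives $\mu(E_j)\gtrsim L^{-1/2}$, and so $T\ge\sum_j\mu(E_j)\gtrsim NL^{-1/2}$. ∎

### A.4 Proof of Theorem 4.1

Fix a degree with $l\ge20n$ and work in the coarse frame selected by the edge. Let $R'$ be the remaining rotation, whose tilt is $\theta\le\theta_0$. We must approximate $\mathbf U^*$, where $\mathbf U=\mathbf D^{(l)}(R')^*\Pi^*$ is an isometry.

The generator of rotations about the edge direction is the Hermitian operator
$$(\mathbf Av)(j)=j\cos\theta\;v(j)+\tfrac12\sin\theta\sum_\pm e^{\pm i\phi}\,c(j\pm\tfrac12)\,v(j\pm1).$$
It satisfies $\mathbf A\mathbf U=\mathbf U\Lambda$, where $\Lambda=\mathrm{diag}(-M,\dots,M)$.

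**Step 1: large orders are negligible.** For an integer $q\ge8l\theta$, the Taylor polynomial of degree $q$ of $\exp(\pm i\theta\mathbf J)$ has bandwidth $q$. Its error is at most
$$\sum_{r>q}\frac{(l\theta)^r}{r!}\le\sum_{r>q}(e/8)^r\le e^{-q}. \tag{10}$$
Take $q=n-M\ge p$. The submatrix of $\mathbf U$ with rows $|j|>n$ then has norm at most $e^{-p}$.

**Step 2: the decoder.** Let $h=w/(p+1)$. Let $\chi$ be the indicator of $[-w/2,w/2]$, convolved $p+1$ times with the uniform density on $[-h/2,h/2]$. It is non-negative, of class $C^p$ and supported in $[-w,w]$, and $|\chi^{(r)}|\le(2/h)^r$ for $r\le p$. Its translates $\chi_b=\chi(\cdot-bw)$, $b\in\mathbb Z$, sum to one. Those with $|bw|\le n+w$ already sum to one on $[-n,n]$, and from now on $b$ ranges over these values.

Define two maps into $\bigoplus_b\mathbb C^{I_b}$ by
$$\mathbf Gv=(v|_{I_b})_b,\qquad\mathbf Xv=(\chi_bv)_b.$$
Each index lies in at most seven of the $I_b$, so $\|\mathbf G\|\le\sqrt7$. Also $\|\mathbf X\|\le1$, and $\mathbf X^*\mathbf G$ is multiplication by $\sum_b\chi_b$.

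On $\mathbb C^{I_b}$, with cyclic indices, freeze the coefficients of $\mathbf A$ at the center of the block:
$$(\mathbf A_bv)(j)=bw\cos\theta\;v(j)+\tfrac12\sin\theta\;c(bw)\sum_\pm e^{\pm i\phi}\,v(j\pm1).$$
The Fourier mode $e^{ij\psi}$ is an eigenvector of $\mathbf A_b$ with eigenvalue $\sigma(b,\psi)$. Let $\bar{\mathbf A}=\bigoplus_b\mathbf A_b$, and let $\mathbf Q$ be its spectral projector onto $|\sigma|\le M+60w$.

The values read in (5) are the coordinates of $\mathbf Q\mathbf Gv$ in an orthonormal basis. The decoder returns $\mathbf U^*\mathbf X^*\mathbf Q\mathbf Gv$, so it has norm at most one. By Step 1, its error satisfies
$$\|\mathbf U^*-\mathbf U^*\mathbf X^*\mathbf Q\mathbf G\|\le e^{-p}+\sqrt7\,\|(\mathbf I-\mathbf Q)\mathbf X\mathbf U\|. \tag{11}$$

**Step 3: a spectral gap.** We iterate the gap argument of Davis & Kahan (1970). Put
$$\mathbf X_0=\mathbf X,\qquad\mathbf X_{r+1}=\bar{\mathbf A}\mathbf X_r-\mathbf X_r\mathbf A,\qquad\mathbf Y_r=(\mathbf I-\mathbf Q)\mathbf X_r\mathbf U.$$
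Then $\mathbf Y_{r+1}=\bar{\mathbf A}\mathbf Y_r-\mathbf Y_r\Lambda$. Since $\|\bar{\mathbf A}\mathbf Y_r\|\ge(M+60w)\|\mathbf Y_r\|$ and $\|\Lambda\|=M$, we have $\|\mathbf Y_{r+1}\|\ge60w\|\mathbf Y_r\|$. Hence
$$\|(\mathbf I-\mathbf Q)\mathbf X\mathbf U\|\le(60w)^{-p}\|\mathbf X_p\|. \tag{12}$$

**Step 4: bounding $\mathbf X_p$.** For a function $f$ on $\mathbb R$, let $|f|_\nu=\sum_{i=0}^\nu h^i\sup|f^{(i)}|/i!$. We show by induction on $r\le p$ that block $b$ of $\mathbf X_r$ has the form
$$v\mapsto\Big(\sum_{|s|\le r}f_s(j)\,v(j+s)\Big)_{j\in I_b},\qquad\sum_s|f_s|_{p-r}\le e^2(21w)^r, \tag{13}$$
where each $f_s\in C^{p-r}(\mathbb R)$ is supported within $w+r$ of $bw$. For $r=0$ this follows from $|\chi|_p\le e^2$.

Let $r<p$. Since $w+r<2w$, no cyclic wrap-around occurs in the next step. A term $f(j)v(j+s)$ of $\mathbf X_r$ contributes three terms to $\mathbf X_{r+1}$. The coefficient of $v(j+s)$ is
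$$\cos\theta\,(bw-j-s)\,f(j),$$
and the coefficients of $v(j+s\pm1)$ are
$$\tfrac12\sin\theta\,e^{\pm i\phi}\Big[c(bw)\big(f(j\pm1)-f(j)\big)+\big(c(bw)-c(j+s\pm\tfrac12)\big)f(j)\Big].$$

Let $j$ range over complex values within $2h\le w$ of the support of $f$. The arguments of $c$ then stay within $5w$ of $bw$, and so have modulus at most $7n\le l/2$. On the disc $|z|\le l/2$, the function $c$ is analytic with $|c'|\le1$. The multipliers $bw-j-s$ and $c(bw)-c(j+s\pm\frac12)$ are therefore analytic and bounded by $5w$. By Cauchy's estimates and the Leibniz rule, multiplying by either one increases $|f|_\nu$ by a factor of at most $5w\sum_i2^{-i}=10w$.

For the differences, with $\nu=p-r$,
$$|f(\cdot\pm1)-f|_{\nu-1}\le|f'|_{\nu-1}\le(p/h)\,|f|_\nu.$$
By (4), we have $c(bw)\sin\theta\le n/4$ and $np/h\le2np^2/w\le2w$. The three terms together thus have norm at most $(10w+w/2+10w)|f|_\nu\le21w|f|_\nu$. This proves (13).

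At $r=p$, each block has operator norm at most $e^2(21w)^p$ and depends only on $v|_{I_b}$. Hence $\|\mathbf X_p\|\le\sqrt7e^2(21w)^p$. Since $21/60<1/e$, Equations (11) and (12) bound the error by $(1+7e^2)e^{-p}\le\varepsilon$. The construction is block diagonal in $l$, so the same bounds hold for the whole channel.

**Step 5: counting.** We store real and imaginary parts separately, and each is a real functional of norm at most one. The decoder converts its output to the real basis and takes the real part. This increases neither its norm nor its error.

For fixed $\psi$, the function $z\mapsto z\cos\theta+c(z)\sin\theta\cos(\psi+\phi)$ has derivative at least $1/2$ on $[-l/2,l/2]$. So at most $4(M+60w)/w+1$ values of $b$ satisfy (5). There are $6w+1$ frequencies, giving $O(M+w)$ reads in degree $l$. Each coarse frame stores $O(n)$ values in that degree.

Suppose $L\theta_0\ge M+p^2$, so that $n\lesssim L\theta_0$ in every degree. Including the irreps kept in full, the storage is at most $c_1L^2/\theta_0$ for an absolute constant $c_1$, and
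$$T\lesssim L\big(p\sqrt{L\theta_0}+M+p^2\big).$$
Set $c_0=\lceil320c_1\rceil+4$ and
$$\theta_0=\max\big(c_1L^2/S,\ (M+p^2)/L\big).$$
If $\theta_0\le1/320$, these estimates prove the theorem. Otherwise $M+p^2>L/320$, and storing and reading the original $(L+1)^2$ coefficients already meets the stated bounds. ∎

## B. Operation count

We prove Proposition 5.1. The lower bound follows from Theorem 3.3 and the inequality $S+kT\gtrsim(Sk^2T^2)^{1/3}$.

For the upper bound, apply Theorem 4.1 with error $\varepsilon/3$ and $S=\lceil\max(c_0L^2,k^{2/3}L^{5/3})\rceil$. Let $T$ be the resulting bound on the access. It suffices to spend $\tilde O(S)$ operations on the node and $\tilde O(T)$ on each edge. In the case $\theta_0>1/320$, and for the irreps kept in full, the degrees involved are $\tilde O(1)$ and direct rotation is fast enough.

**The node.** We use the following result of Driscoll et al. (1997). For $q$ polynomials given by a three-term recurrence, and any $q$ points, the matrix of their values can be applied to a vector in $O(q\log^2q)$ operations after precomputation. By transposition, so can its transpose.

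Up to diagonal scalings, the eigenvector matrix of a Hermitian tridiagonal matrix with non-zero off-diagonal entries has this form. Any fixed polynomial of such a $q\times q$ matrix can therefore be applied in $O(q\log^2q)$ operations.

Let $\theta_\nu=2^\nu\theta_0$, up to the first value that is at least $\pi$. At level $\nu$, choose $O(\theta_\nu^{-2})$ frames whose axes form a $\theta_\nu$-net. Level $0$ consists of the coarse frames, and the top level is the original frame. Give each frame of level $\nu$ a parent of level $\nu+1$ whose axis is within $\theta_{\nu+1}$ of its own.

For each degree $l$, define
$$q_\nu=\lceil8l\theta_{\nu+1}\rceil+p',\qquad n_0=5n,\qquad n_{\nu+1}=n_\nu+q_\nu,$$
where $p'=O(\log(L/\varepsilon))$. At level $\nu$ we keep only the orders $|j|\le\min(l,n_\nu)$, and $n_\nu=\tilde O(L\theta_\nu)$.

To pass from a parent to its child, replace $\exp(-i\theta\mathbf J)$ by its Taylor polynomial of degree $q_\nu$. The retained orders of the child then depend only on the retained orders of the parent. Apart from diagonal phases, they are obtained by applying a polynomial of the corresponding principal submatrix of $\mathbf J$. By (10), the accumulated error is $O(e^{-p'}\log(2L))\|\mathbf x\|$, which is below $\varepsilon\|\mathbf x\|/10$ for a suitable $p'$.

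Summed over degrees, level $\nu$ costs $\tilde O(\theta_\nu^{-2}\cdot L\cdot L\theta_\nu)$. All levels and the short Fourier transforms together cost $\tilde O(L^2/\theta_0)=\tilde O(S)$.

**An edge.** Place the coarse axes on rings of latitude, so that the edge finds its frame by rounding. For each $l$ and $\psi$, the values of $b$ satisfying (5) form an interval, which we find by bisection.

There are $O(T)$ decoder entries to compute. Each is a matrix coefficient of $\mathbf D^{(l)}(R')$ between two fixed vectors of norm at most one. It is thus a trigonometric polynomial, bounded by one, of degree at most $L$ in each Euler angle of $R'$. We precompute its Taylor coefficients on a grid of spacing $1/L$. By Bernstein's inequality, a Taylor polynomial of degree $O(\log(1/\eta))$ at the nearest grid point has error at most $\eta$.

Taking $\eta=\varepsilon/\mathrm{poly}(L)$ changes the output by at most $\varepsilon\|\mathbf x\|/3$ and costs $\tilde O(1)$ operations per entry. The edge therefore costs $\tilde O(T)$, and the three sources of error sum to at most $\varepsilon\|\mathbf x\|$. ∎
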